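# Planning Envelopes in Hierarchical Reinforcement Learning: How Small Can They Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-MAXQ algorithm plans for each composite action over a *planning envelope*, the set of states in which that action may find itself in control. We ask how small the largest envelope can be, over all hierarchies that behave exactly optimally in a given MDP with $n$ states. If the optimal policy is unique, the answer is, within a factor of about two, the larger of its branching factor and the number of cops needed to catch a robber on its transition graph. If optimal actions are tied, a hierarchy can break ties according to the calling context. We show that this shrinks envelopes by a factor of at most $O(\log n)$, and that some MDPs attain this factor. Finally, R-MAXQ tests for termination only when a child returns, whereas MAXQ interrupts its children. We construct MDPs with ties in which the first rule permits envelopes of size $O(k)$ and the second forces size $\Omega(k^{3/2})$.

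## 1. Introduction

One reason to give a learning agent a hierarchy is to replace a large planning problem with small ones. The R-MAXQ algorithm of Jong and Stone (2008) makes this idea concrete. Each composite action runs value iteration only on its planning envelope, which contains the states where the action is queried and the states where its children can return. In the Taxi domain, the root's envelope has at most 13 nonterminal states. Jong and Stone suggest that formalizing this effect could guide the discovery of hierarchies.

A small envelope at the root is easy to obtain by passing the whole problem to a child. The meaningful quantity is therefore the largest envelope anywhere in the hierarchy, which we call its *width*. What is the smallest width compatible with optimal behavior, and which features of a hierarchy are needed to achieve it?

We study this question for finite MDPs, with no limit on the height or size of the hierarchy. The answer connects hierarchical planning to pursuit games on directed graphs. It also shows that a detail of R-MAXQ has real consequences. Jong and Stone mention in passing that their termination rule differs from that of MAXQ (Dietterich, 2000). In MDPs with tied optimal actions, this difference can change the smallest width by an unbounded factor.

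Section 2 defines width, and Section 3 gives an exact algorithm for minimizing it. Section 4 characterizes the width needed to execute a fixed policy and converts any hierarchy to a simple form at a logarithmic cost. Section 5 proves two separations. Section 6 discusses related work, and Section 7 concludes.

## 2. Hierarchies and Their Envelopes

Let $M$ be a discounted MDP with $n$ states and start state $s_0$. Write $\mathrm{succ}(s,p)$ for the set of states that primitive action $p$ can produce from $s$. Each state has a nonempty set of *admissible* actions.

Our main interest is in the case where admissible means optimal. An agent then earns the optimal value exactly when it executes only admissible actions. Conversely, any choice of admissible actions arises in this way: give them reward $0$ and all other actions reward $-1$.

A hierarchy is a finite acyclic collection of actions with a composite root. Each composite action $a$ has terminal states $T^a$, a set of children, and a local policy $\pi^a$. A child $a'$ is *applicable* at $s$ if it is primitive or $s\notin T^{a'}$. As in R-MAXQ, a composite action tests for termination only when a child returns. Let $X(a,s)$ be the set of states in which $a$, started at $s$, terminates with positive probability.

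The *envelopes* $E(a)$ are the smallest sets such that $s_0\in E(\text{root})$ and the following holds.

> If $s\in E(a)\setminus T^a$ and a child $a'$ is applicable at $s$, then $X(a',s)\subseteq E(a)$. If $a'$ is composite, then also $s\in E(a')$.

These are the sets built by Algorithms 2–4 of Jong and Stone (2008) from exact models, with terminal states left unexpanded. The *width* is $\max_a|E(a)|$.

A hierarchy is *valid* if its root, started at $s_0$, never terminates and executes only admissible actions. (An episodic task ends in an absorbing state.) Let $w(M)$ be the least width of a valid hierarchy. We also consider two restrictions.

- A hierarchy is *stationary* if it always executes the same primitive action in the same state. Let $w_{\rm stat}(M)$ be the least width of a valid stationary hierarchy.
- A hierarchy is *nested* if $T^a\subseteq T^{a'}$ for every composite child $a'$ of $a$. Let $w_{\rm nest}(M)$ be the least width of a valid nested hierarchy.

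Nesting captures the MAXQ termination rule, under which an action stops as soon as any ancestor reaches a terminal state. An action's model then depends on its ancestors. To define its envelope, we unfold the hierarchy into a tree and give each action the terminal states of its ancestors. The result is nested. Conversely, the two rules agree on every nested hierarchy.

Our lower bounds allow arbitrary local policies. In our constructions, each nonterminal envelope state has exactly one applicable child, so goal rewards play no role.

A *call* is a pair $(a,s)$ such that $a$ is invoked at $s$ with positive probability. Its *region* $R(a,s)$ is the set of states where it may execute a primitive action. For composite $a$, let $D(a,s)$ be the set of states where $a$ itself may select a child during the call. The *subcalls* are the pairs $(\pi^a(u),u)$ with $u\in D(a,s)$. The definitions give

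$$R(a,s)=\bigcup_{u\in D(a,s)}R(\pi^a(u),u),\qquad X(\pi^a(u),u)\subseteq D(a,s)\cup X(a,s)\subseteq E(a).\tag{1}$$

After each primitive step, a call either takes another step or terminates. Hence, if the call may execute $p$ at $v$,

$$\mathrm{succ}(v,p)\subseteq R(a,s)\cup X(a,s).\tag{2}$$

## 3. Minimizing the Width

Fix a bound $w$. We derive statements $u\vdash X$, meaning that some action started at $u$ behaves admissibly and can terminate only in $X$. There are two rules.

- **Step.** If $p$ is admissible at $u$ and $|\mathrm{succ}(u,p)\cup\{u\}|\le w$, then $u\vdash \mathrm{succ}(u,p)\setminus\{u\}$.
- **Compose.** Let $D$ and $X$ be disjoint, with $|D\cup X|\le w$. If $v\vdash D\cup X$ for every $v\in D$, then $u\vdash X$ for every $u\in D$.

A derivation of $u\vdash X$ also counts as a derivation of $u\vdash Y$ for every $Y\supseteq X$.

The *domain* of a derivation is $\{u\}$ for Step, and the union of the premises' domains for Compose. A derivation is *regular* if, in every use of Compose, the domain of the premise for $v$ meets $D\cup X$ only in $v$.

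**Lemma 1.** *We have $w(M)\le w$ if and only if $s_0\vdash\emptyset$ is derivable. If it has a regular derivation, then $w_{\rm nest}(M)\le w$, using one composite action per derived statement.*

*Proof.* Take a valid hierarchy of width at most $w$. We derive $s\vdash X(a,s)$ for each call, from the bottom up. Primitive calls use Step. Composite calls use Compose with $D(a,s)$ and $X(a,s)$, as (1) permits. The root gives $s_0\vdash\emptyset$.

Conversely, for each derived statement $u\vdash X$ we build an action whose only nonterminal state is $u$. For Step, its only child is $p$. For Compose, its only child is a new action with nonterminal set $D$, whose children are the actions built for the premises. At $v\in D$, only the child for $v$ is applicable. Every composite action is thus queried at a single state, and the two new envelopes lie in $D\cup X$.

For a regular derivation, we instead build one action per statement, with the domain as its nonterminal set. Its children are $p$ for Step and the premises' actions for Compose. This hierarchy is nested. Regularity ensures that the states of $X$ are terminal, and again that only the child for $v$ is applicable at $v\in D$. The envelope therefore lies in $D\cup X$. ∎

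There are $n^{O(w)}$ relevant statements and instances of Compose. Applying the rules exhaustively for $w=1,2,\dots$ therefore finds a hierarchy of minimum width in time $n^{O(w(M))}$ times the size of $M$.

## 4. Analysis of the Width

### 4.1. Executing a Fixed Policy

For a deterministic stationary policy $\pi$, let $G_\pi$ be the directed graph of its possible transitions on the states reachable from $s_0$. Its *branching factor* is $\Delta=\max_s|\mathrm{succ}(s,\pi(s))\cup\{s\}|$.

We use the following pursuit game (Berwanger et al., 2012). Cops occupy a set $C$ of vertices, initially empty, and a visible robber occupies another vertex. In each round the cops announce a new set $C'$. The robber then runs along any directed path avoiding $C\cap C'$, possibly of length zero, and must stop outside $C'$. He is caught if he cannot. The *cop number* $c(G)$ is the least number of cops that can always catch him. No monotonicity is required of the cops.

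**Theorem 1.** *Let $\kappa=\max\{c(G_\pi),\Delta\}$. The least width of a hierarchy that executes $\pi$ forever from $s_0$ lies between $\kappa$ and $2\kappa+1$. In particular, if $\pi(s)$ is the only admissible action in every state $s$, then $\kappa\le w(M)\le2\kappa+1$.*

*Proof of the lower bound.* Every primitive step lies within an envelope, so the width is at least $\Delta$.

The hierarchy also gives the cops a strategy, which begins by occupying $E(\text{root})$. Suppose they occupy $E(a)$ for a call $(a,s)$, and the robber is on an unoccupied state of $R(a,s)$. By (1), he is in the region of a subcall $(a',u)$. This subcall is composite, since otherwise its region is the occupied state $u$.

The cops move to $E(a')$. Those on $X(a',u)$ stay in place, so (2) keeps the robber in $R(a',u)$. The hierarchy has finite height, so he is eventually caught.

*Proof of the upper bound.* Let $\partial R$ be the set of vertices outside $R$ that receive an edge from $R$. The function $|\partial R|$ is submodular, because $|R|+|\partial R|$ is a coverage function.

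Let $\mathcal B$ be the smallest family that contains $\emptyset$ and all singletons, and contains the union of two of its members whenever that union has boundary of size at most $\kappa$. Call a set *covered* if it lies inside a member of $\mathcal B$.

*First, if $|\partial P|\le\kappa$ and $P\subseteq R_1\cup R_2$ with $R_1,R_2\in\mathcal B$, then $P$ is covered.* Choose $R_1^*$ of minimum boundary subject to $P\cap R_1\subseteq R_1^*\subseteq R_1$. For every $W\subseteq R_1$, submodularity and minimality give

$$|\partial(W\cap R_1^*)|\le|\partial W|+|\partial R_1^*|-|\partial(W\cup R_1^*)|\le|\partial W|.$$

Intersecting the construction of $R_1$ with $R_1^*$ therefore shows that $R_1^*\in\mathcal B$. Similarly, $P'=P\cup R_1^*$ satisfies

$$|\partial P'|\le|\partial P|+|\partial R_1^*|-|\partial(P\cap R_1^*)|\le\kappa.$$

Repeat the argument with $P'$ and $R_2$ to obtain $R_2^*\in\mathcal B$. Then $P'\cup R_2^*=R_1^*\cup R_2^*$ has boundary of size at most $\kappa$. It belongs to $\mathcal B$ and contains $P$.

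*Second, the whole vertex set belongs to $\mathcal B$.* Let $\mathrm{Reach}(r,C)$ be the set reachable from $r$ avoiding $C$. We show that it is covered whenever $\kappa$ cops win from position $(C,r)$, by induction on the number of rounds they need.

Let their next move be $C'$, and put $Q=\mathrm{Reach}(r,C\cap C')$. Build $Q$ by adding first the sets $\mathrm{Reach}(r',C')$ for $r'\in Q\setminus C'$, which are covered by induction, and then the vertices of $Q\cap C'$. Every partial union has its boundary in $C'$, so each is covered by the first claim. Hence $\mathrm{Reach}(r,C)\subseteq Q$ is covered. Now take $C=\emptyset$ and $r=s_0$.

*Third, $u\vdash\partial R$ for all $u\in R\in\mathcal B$, using the bound $2\kappa+1$ and only the actions of $\pi$.* Singletons follow from Step. For $R=R_1\cup R_2$, apply Compose with $X=\partial R$ and $D=R\cap(\{u\}\cup\partial R_1\cup\partial R_2)$. Lemma 1 completes the proof. ∎

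For example, two cops suffice under deterministic dynamics: one occupies the cycle and the other chases the robber. Every deterministic MDP therefore has $w(M)\le5$.

In contrast, take a continuing task on an $\ell\times\ell$ grid, with $\ell\ge4$, in which every action can slip to every neighboring cell. On undirected graphs the cop number is the treewidth plus one (Seymour & Thomas, 1993), and this grid has treewidth $\ell$. Since Lemma 1 depends only on successor sets, $\ell+1\le w(M)\le2\ell+3$, however rare the slips are.

### 4.2. Simplifying an Arbitrary Hierarchy

With ties, overlapping subtasks may use different actions in the same state, and no single graph describes their behavior. The next result bounds the combined benefit of this freedom and of the R-MAXQ termination rule.

**Theorem 2.** *Let $w=w(M)$. There is a valid hierarchy that is both stationary and nested, has at most $n^2$ composite actions, and has width at most $w(1+\log_{3/2}n)+2$.*

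*Proof.* Take a valid hierarchy of width $w$. Expand the root call into a tree of subcalls, and group siblings so that each node has at most two children. Each leaf is a state paired with an admissible action. For a node $N$, let $R_N$ be the set of states at its leaves. By (1) and (2), these leaves have at most $w$ successors outside $R_N$.

We prove the following claim for every nonempty $U\subseteq R_N$. We can order $U$, and give each of its states an action from a leaf of $N$, so that every prefix has at most $w\log_{3/2}|U|$ successors in the rest of $U$.

This is trivial for $|U|=1$. Otherwise descend from $N$, always to a child containing the most states of $U$, until the first node $N'$ that contains at most two thirds of $U$. It contains more than one third.

Order $U'=U\cap R_{N'}$ first, by induction at $N'$. Follow it with $U\setminus U'$, by induction at $N$. The states of $U'$ have at most $w$ successors in $U\setminus U'$. Every prefix therefore has at most
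$$w+w\log_{3/2}(2|U|/3)=w\log_{3/2}|U|$$
successors in the rest of $U$, proving the claim.

Apply the claim to the whole region of the root, and then move $s_0$ to the end. We obtain a stationary admissible policy and an order $v_1,v_2,\dots$ whose prefixes $L_t=\{v_1,\dots,v_t\}$ satisfy $|\partial L_t|\le w\log_{3/2}n+1$ under that policy.

For $u\notin L_t$, we now derive $u\vdash\partial(L_t\cup\{u\})$ regularly, with domain $L_t\cup\{u\}$. The case $t=0$ is Step. For $t>0$, use Compose with $D=\{u,v_t\}$ and the two statements for $t-1$. Here
$$D\cup X\subseteq\{v_t\}\cup\partial L_t\cup\{u\}\cup\partial\{u\},$$
which has at most the stated size. The last of these at most $n^2$ statements is $s_0\vdash\emptyset$, and Lemma 1 applies. ∎

## 5. Separations

We now show that each restriction in Theorem 2 can cost an unbounded factor. We describe only the admissible actions and their successor sets.

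Both constructions use a *chain* to a list of distinct targets $t_1,\dots,t_r$. It consists of new states $z_1,\dots,z_r$ with one action each. State $z_j$ has successors $t_j$ and $z_{j+1}$, where $z_{r+1}$ is omitted throughout.

### 5.1. Context-Dependent versus Stationary Hierarchies

**Theorem 3.** *For all $k,d\ge1$ there is an MDP with at most $12k^24^d$ states, at most two admissible actions per state, and at most two successors per action, such that*
$$w_{\rm nest}(M)\le4k+3\qquad\text{and}\qquad w_{\rm stat}(M)\ge kd/4.$$

For $d\ge\log_2k$, this gives $w_{\rm stat}(M)=\Omega(w(M)\log n)$. Theorem 2 is thus tight up to a constant factor.

*Construction.* Give each node $x$ of a complete binary tree of depth $d$ a bundle $B_x$ of $k$ *main states*. Two main states are neighbors if their nodes are equal or adjacent.

For every pair of distinct main states $u,v$, add a *router* with two deterministic actions, one leading to $u$ and one to $v$. Each main state $u$ leads to its own chain, whose targets are the neighbors of $u$ and all routers involving $u$. The start state is in the root bundle. With $N<k2^{d+1}$ main states, there are at most $3N^2$ states in all.

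*Proof of the upper bound.* We send every router back to the state that led to it. Let $Y_u$ consist of $u$ and its neighbors, so $|Y_u|\le4k$.

Work backward along the chain of $u$ to derive $z_j\vdash Y_u$. For $D$, use $z_j$, $z_{j+1}$, and also $t_j$ if it is a router. A further composition with $D=\{u,z_1\}$ gives $u\vdash Y_u\setminus\{u\}$. This derivation is regular, and $u$ is the only main state in its domain.

Now work up the tree. For $u\in B_x$, derive $u\vdash(B_x\cup B_{\mathrm{parent}(x)})\setminus\{u\}$, where the root's parent has an empty bundle. For $D$, use $u$ and the bundles of the children of $x$. The main states in the resulting domain are $u$ and those strictly below $x$, so regularity is preserved. Finally, take $D=B_{\rm root}$ and $X=\emptyset$. No rule uses more than $4k+3$ states.

*Proof of the lower bound.* We use the following fact about searching for an invisible robber. Let $K_0=\emptyset,K_1,\dots$ be sets of tree nodes, and let $W_0$ contain all nodes. Let $W_{i+1}$ consist of the nodes outside $K_{i+1}$ that are joined to $W_i$ by a path avoiding $K_i\cap K_{i+1}$. If some $W_i$ is empty, then some $|K_j|$ exceeds $d/2$. Indeed, the number of searchers required is the pathwidth plus one, and this tree has pathwidth $\lceil d/2\rceil$ (Kirousis & Papadimitriou, 1986; Bodlaender, 1998).

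Fix a stationary admissible policy $\pi$, and let $c$ cops play the sets $C_0=\emptyset,C_1,\dots$ on $G_\pi$. Call a main state *free* if there is no cop on it, on its chain, or on any of its routers. Each cop affects at most two main states. Let $K_i$ be the set of nodes with no free state under $C_i$, so $|K_i|\le2c/k$.

Let $\Sigma_i$ be the set of free main states at nodes of $W_i$. The policy sends the router of each pair in $\Sigma_i$ to one member of the pair. The other member then has a cop-free path to it. These paths form a tournament on $\Sigma_i$. If $W_i\ne\emptyset$, some state of $\Sigma_i$ therefore reaches all the others avoiding $C_i$. The robber always stops on such a state.

He can maintain this rule. Every node outside $K_i\cap K_{i+1}$ has a main state that is free under $C_i\cap C_{i+1}$. By going first to a suitable state of $\Sigma_i$ and then through neighbors, he can reach any state of $\Sigma_{i+1}$.

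He is thus caught only when some $W_i$ is empty, which requires $2c/k>d/2$. Theorem 1 completes the proof. ∎

### 5.2. R-MAXQ Termination versus MAXQ Termination

Under the R-MAXQ rule, a low-level action can pass through a state that is a subgoal of a distant ancestor without the actions in between having to represent it. Nesting forbids this.

**Lemma 2.** *In a nested hierarchy, let the composite call $(a',s')$ descend from the call $(a,s)$. Then every state of $E(a)$ that lies in $R(a',s')\cup X(a',s')$ belongs to $E(a')$.*

*Proof.* For $X(a',s')$ this is (1). A state of $R(a',s')$ is nonterminal for the composite action that executes a primitive there. By nesting, it is nonterminal for every action on the path from $a$ to $a'$. Each of these actions therefore passes it to the envelope of the next. ∎

**Theorem 4.** *For every even $b\ge6$ there is an MDP, with several admissible actions in some states, such that*
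$$w(M)\le3b^2+1\qquad\text{and}\qquad w_{\rm nest}(M)\ge b^3/2.$$

*Construction.* Put $m=b^3/2$, and take a complete $b$-ary tree of depth $m^2+1$. Every node $v$ other than the root has a bundle $B_v$ of $b^2$ states, and $B_{\rm root}=\emptyset$. Every node $g$ of depth at least two also has a *gate* state $y_g$. For an internal node $x$, let
$$O_x=B_x\cup\{y_g: g\text{ is a grandchild of }x\}.$$
The transitions are as follows.

- Each leaf has a chain to all the gates on its path from the root.
- If $c$ is a child of $x$, each state of $B_c$ has one action. Its successors are $O_x$, together with the first state of the chain of $c$ if $c$ is a leaf.
- The gate $y_g$ has one action for each leaf $\ell$ in the subtree of $g$, with successor set $B_\ell$.

The start state is in the bundle of a child of the root.

*Proof of the upper bound.* We show from the bottom up that $u\vdash B_x$ for every state $u$ in a bundle strictly below $x$. Let $c$ be a child of $x$.

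1. Each $u\in B_c$ satisfies $u\vdash O_x\cup B_c$. If $c$ is internal, this is Step. If $c$ is a leaf, every gate targeted by its chain has an action leading to $B_c$. Working backward with $D=\{z_j,z_{j+1},t_j\}$ gives $z_1\vdash B_c$. We then compose with $D=\{u,z_1\}$.
2. Each $u$ in a bundle at or below $c$ satisfies $u\vdash O_x$. Use $D=B_c\cup\{u\}$, item 1, and the induction hypothesis for $c$.
3. Each gate $y_g\in O_x$ satisfies $y_g\vdash O_x\setminus\{y_g\}$. Choose a leaf $\ell$ in the subtree of $g$, and use $D=B_\ell\cup\{y_g\}$ and item 2.
4. Composing with $D=(O_x\setminus B_x)\cup\{u\}$ now gives $u\vdash B_x$.

No rule uses more than $3b^2+1$ states. At the root we obtain $s_0\vdash\emptyset$.

*Proof of the lower bound.* Suppose that a valid nested hierarchy has width less than $m$. Let the cops descend through its calls as in the proof of Theorem 1. We give the robber a strategy that forces $m$ gates into one envelope.

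**The play.** Split each move of the cops into single removals followed by single placements, and let the robber move at every such step. During the move to a call $(a,s)$, fewer than $m$ states are occupied, and they always include $X(a,s)$.

At a gate, the robber must follow an action that the current call may execute there. His strategy will work whichever action this is. By (2), he then stays in the region of the current call. As before, he cannot survive forever.

We use three terms for a tree node under the current cop positions.

- It is *blocked* if it is not the root and its whole bundle is occupied. Fewer than $m/b^2=b/2$ nodes are blocked.
- It is *open* if it is internal and fewer than $b/2$ of its children have occupied gates.
- It is *clean* if no bundle, gate, or chain in its subtree contains a cop.

The robber is *under* $x$ if he is in the bundle of a child of $x$.

**Moving down.** Suppose that he is under $x$, and that $v$ is an open child of $x$. Some child $g$ of $v$ has an unoccupied gate and no blocked node in its subtree. He runs to $y_g$, is sent to a leaf in that subtree, and climbs through unoccupied bundle states to $B_g$. He is now under $v$. If $v$ is not blocked, he can instead continue to an unoccupied state of $B_v$, and so be under $x$ again.

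**Phases.** A phase begins with the robber under a clean node $x$, initially the root. Consider the nodes between $1$ and $m$ levels below $x$. Call such a node $v$ *live* if a path of open nodes, starting at $v$, leads down to a clean node exactly $m$ levels below $x$. Clean nodes in this range are live.

An *opportunity* is a live node $v$ whose gate is occupied and for which all nodes strictly between $x$ and $v$ are open. When an opportunity appears, the robber moves down through $v$ until he is under such a clean node $x'$. He records $y_v$ and starts a new phase at $x'$.

**Claim.** *Let $v$ be $m-j$ levels below $x$, where $0\le j<m$. Suppose that $v$ is clean at time $t_0$ and not live at a later time $t_1$. Suppose also that throughout $[t_0,t_1)$ there is no opportunity and all nodes strictly between $x$ and $v$ are open. Then at some time in $[t_0,t_1]$ the subtree of $v$ contains at least $j+1$ cops.*

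For $j=0$, a node that is not live is not clean. For $j>0$, we may take $t_1$ to be the first time after $t_0$ that $v$ is not live. Then $v$ is open throughout $[t_0,t_1)$.

If $v$ is open at $t_1$, none of its children is live at $t_1$. Otherwise, at least $b/2-1\ge2$ children had occupied gates at time $t_1-1$. They were not live then, since there was no opportunity. In either case, two children $g,g'$ are both not live at some time $t'\le t_1$.

Take the last time in $[t_0,t')$ at which one of them, say $g$, is clean. By induction, the subtree of $g$ contains at least $j$ cops at some later time no later than $t'$. At that time $g'$ is not clean, which supplies one more cop. This proves the claim.

**Conclusion.** Apply the claim with $j=m-1$. Since there are fewer than $m$ cops, every child of $x$ stays live up to and including the time of the first opportunity. The robber can therefore answer every placement by moving to an unoccupied state in the bundle of an unblocked child of $x$.

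So he is never caught during a phase. Since he cannot survive forever, he completes $m$ phases. He is then under a clean node of depth $m^2$, and hence in the bundle of a leaf whose chain has no cops.

The $m$ recorded gates are distinct targets of this chain. By (2), they all lie in $R(a,s)\cup X(a,s)$ for the current call $(a,s)$. Each was once occupied, so it belongs to the envelope of this call or of an ancestor. Lemma 2 puts all $m$ of them in $E(a)$, a contradiction. ∎

Theorem 4 uses the convention, shared by MAXQ and R-MAXQ, that an action is applicable in all of its nonterminal states. Its MDPs have $\log n=O(b^6\log b)$, so the ratio it establishes is $(\log n)^{1/6-o(1)}$. We have not closed the gap between this ratio and the $O(\log n)$ bound of Theorem 2.

## 6. Related Work

Dean et al. (1995) introduced envelopes for planning in flat MDPs. The hierarchical version studied here is due to Jong and Stone (2008), who examine it for particular hierarchies. Dean and Lin (1995) and Hauskrecht et al. (1998) plan over the boundary states of given regions, and Wen et al. (2020) bound the cost of planning in terms of the exits of given subproblems. Jinnai et al. (2019) study the complexity of choosing options to minimize the number of value iteration sweeps. Asadi et al. (2020) give fast algorithms for MDPs of small treewidth. We know of no earlier lower bound on envelopes that holds for all hierarchies.

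Sutton et al. (1999) and Liu and Jing (2026) study how interrupting a temporally extended action affects the value earned. In Theorem 4 both termination rules earn the optimal value, and they differ in the size of the local planning problems.

The directed pursuit game underlies DAG-width (Berwanger et al., 2012). Kreutzer and Ordyniak (2008) show that requiring monotone strategies in this game can cost a factor approaching $4/3$, and Kaiser et al. (2014) study a weaker form of monotonicity. Theorem 4 is a statement of a similar kind with an unbounded ratio. It relies on a choice of actions and makes no claim about DAG-width.

Several of our tools are borrowed. The use of submodularity in Theorem 1 is standard in graph searching (Bienstock & Seymour, 1991). The splitting argument in Theorem 2 follows the logarithmic bound on pathwidth in terms of treewidth (Korach & Solel, 1993). The claim inside Theorem 4 adapts the lower bound for pebbling trees (Paterson & Hewitt, 1970). Regular derivations are named after regular resolution, and the chains in Theorem 4 resemble the way Alekhnovich et al. (2007) force a variable to be used again near the axioms of a proof.

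## 7. Conclusions

For a fixed policy, the smallest planning envelopes are determined, within a factor of about two, by its branching factor and cop number. With tied actions, breaking ties by context saves a logarithmic factor in the best case and never more. With ties, the termination rule of R-MAXQ can also save an unbounded factor over that of MAXQ.

These results concern the largest local planning problem under exact models. They count every transition of positive probability, and our constructions assume that the admissible actions are known. The narrowest hierarchies may also have very many actions, although Theorem 2 gives a polynomial-size alternative. The lower bounds apply to every hierarchy in the relevant class, whether it is designed by hand or discovered by an agent.
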